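# Finite Models for A_n: the Best Simultaneous Approximation

Claude

*Autonomous unpublished manuscript*

SUMMARY

Hill's nested splitting process satisfies the predictive rule A_n exactly for every n, but it is only finitely additive, and is exchangeable only in terms of distribution functions. We determine how closely a single exchangeable distribution without ties, on $N$ ordered points, can satisfy all of $A_1,\ldots,A_n$. Error is measured by expected total variation. If $h=\log^*(\log N/\log n)$ and $N>n\geqslant\max(2,h^2)$, the least possible error is within absolute constant factors of $\min\{(\log n)/h,\ h^{-1/2}\}$. A passage to the limit gives a fully exchangeable, finitely additive process that satisfies every A_n exactly and has finitely supported predictive distributions after the first observation.

*Keywords*: BAYESIAN NONPARAMETRIC STATISTICS; EXCHANGEABILITY; FINITE POPULATIONS; PREDICTION

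## 1. INTRODUCTION

The rule A_n of Hill (1968), in the form used by Hill (1993), makes three demands on a sequence of observations.

(a) The observations are exchangeable.

(b) They are distinct with probability 1.

(c) Given the first $n$ of them, the next is equally likely to lie in each of the $n+1$ open intervals that they determine.

Hill (1968) showed that no countably additive distribution meets these demands. Lane and Sudderth (1978) showed that finitely additive distributions can. Theorem 1 of Hill (1993) gives an explicit model, the nested splitting process, in which A_n holds for all $n$ together. Its exchangeability is confined to distribution functions. For example, the event $|X_2|>2|X_1|$ has probability $\frac12$, whereas $|X_1|>2|X_2|$ has probability 0.

Hill presents this process as an idealization of sampling in a large finite space. Our purpose is to find how much of his theorem remains true in such a space, where countable additivity is automatic and exchangeability has only one meaning.

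A *model of length $m$ on $M$ points* is an exchangeable sequence $X_1,\ldots,X_m$ of distinct elements of $\{0,\ldots,M-1\}$. For $k<m$, let $R_k$ be the number of $X_1,\ldots,X_k$ that are smaller than $X_{k+1}$. The error in $A_k$ is

$$\epsilon_k=\frac12\,E\sum_{i=0}^k\left|\Pr\{R_k=i\mid X_1,\ldots,X_k\}-\frac1{k+1}\right|.$$

Let $\mathcal E(n,N)$ be the infimum of $\max_{1\leqslant k\leqslant n}\epsilon_k$ over all models of length $n+1$ on $N$ points. Logarithms are to base 2, and $\log^*x$ is the number of logarithms needed to reduce $x$ to at most 1. For $N>n\geqslant2$ put

$$u=\frac{\log N}{\log n},\qquad h=\log^*u .$$

We shall prove that there are absolute constants $c,C>0$ such that, whenever $n\geqslant h^2$,

$$c\min\left\{\frac{\log n}{h},\frac1{\sqrt h}\right\}\leqslant\mathcal E(n,N)\leqslant C\min\left\{\frac{\log n}{h},\frac1{\sqrt h}\right\}.\tag{1}$$

The closest earlier work concerns random increasing sequences whose subsequences of equal length are nearly indistinguishable. These arise in the timing of games, as in Jakobsen *et al.* (2016), and Jakobsen (2015) found the range that they require. In our notation, his result says that for fixed $n$ the order of $\mathcal E(n,N)$ is the reciprocal of the $(n-1)$-fold logarithm of $N$, with constants depending on $n$. Gravin *et al.* (2023) obtained related bounds, of tower type, for ordinal decision problems.

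Result (1) covers sample sizes at which that iterated logarithm is no longer large, and its constants do not depend on $n$. The square root comes from requiring one model to serve every sample size, as Hill's does. At any single sample size an error of order $1/h$ can be achieved.

Section 2 constructs models that attain the upper bound in (1), and Section 3 proves the lower bound. Section 4 returns to the exact rule and to Hill's question whether a basically different model can generate it.

## 2. FINITE SPLITTING PROCESSES

Write $\|\cdot\|$ for total variation distance, normalized to be at most 1. The error $\epsilon_k$ is the distance between the law of $(X_1,\ldots,X_k,R_k)$ and the law obtained on replacing $R_k$ by an independent uniform variable. This description remains meaningful when there are ties. It shows that $\epsilon_k$ is convex in the law of the sequence, and changes by at most $2\Delta$ when that law changes by $\Delta$. By Jensen's inequality, conditioning on information beyond the data can only increase the error.

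For a model, let $Y_0<\cdots<Y_k$ be the ordered values of $X_1,\ldots,X_{k+1}$. Let $\mu_i$ be the law of this vector with $Y_i$ deleted, and let $\bar\mu$ be the average of the $\mu_i$. The order of arrival is uniform and independent of the ordered values. Hence the probability that $R_k=i$ and the ordered data equal $x$ is $\mu_i(x)/(k+1)$, and

$$\epsilon_k=\frac1{k+1}\sum_{i=0}^k\|\mu_i-\bar\mu\|\leqslant2\max_i\|\mu_i-\rho\|\tag{2}$$

for any probability distribution $\rho$.

The construction uses three operations. The first conceals the values in a small sample. The second extends the useful length of a model. The third nests models inside one another.

The first operation is known. The digit construction below is a form of one in Bun *et al.* (2015), and Jakobsen (2015) and Gravin *et al.* (2023) use comparable constructions. Let $M^{[s]}$ be the result of applying $M\mapsto M^M$ to $M$ a total of $s$ times. Since $M^M\leqslant2^{2^M}$, each application increases $\log^*M$ by at most 2.

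*Lemma 1.* Let $s\geqslant1$ and $M\geqslant9s$. There are a random strictly increasing map $\Psi$ from $\{0,\ldots,M-1\}$ to $\{0,\ldots,M^{[s]}-1\}$ and laws $\rho_1,\ldots,\rho_s$ with the following property. For $k\leqslant s$ and any $t_1<\cdots<t_k$, the law of $(\Psi(t_1),\ldots,\Psi(t_k))$ is within $1/(4s)$ of $\rho_k$.

*Proof.* Use base $M$, with positions $0,\ldots,M-1$ in increasing significance. Let $\xi$ have independent digits $\xi_t$, uniform on $\{0,\ldots,M-2\}$. Let $\Phi(t)$ agree with $\xi$ above position $t$, have digit $\xi_t+1$ at position $t$, and have fresh independent digits, uniform on $\{0,\ldots,M-2\}$, below it. Then $\Phi$ is strictly increasing.

Condition on $\Phi(t_2),\ldots,\Phi(t_k)$ and on the digits of $\xi$ above $t_1$. The conditional laws of $\Phi(t_1)$ and $\xi$ differ only in the digit at $t_1$, and their distance is $1/(M-1)$. Thus the image of $(t_1,\ldots,t_k)$ is within $1/(M-1)$ of a law depending only on $(t_2,\ldots,t_k)$.

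Let $\Psi$ be the composition of $s$ independent maps of this kind, on successively larger spaces. Apply the preceding statement to the last map, and then repeat the argument for the image of $(t_2,\ldots,t_k)$ under the earlier maps. After $k$ repetitions no dependence on the $t_j$ remains. The errors sum to at most $2/(M-1)\leqslant1/(4s)$. ∎

*Definition 1.* To *mask* a model is to apply one independent copy of $\Psi$ to all its terms.

Masking leaves every $R_k$ unchanged and replaces the data by a randomized function of them, so it increases no $\epsilon_k$. By (2), a masked model has $\epsilon_k\leqslant1/(2s)$ for $k\leqslant s$.

*Definition 2.* To *split* a model of length $m$ on $M$ points, take two independent copies and add $M$ to every term of the second. Draw $W$ uniformly from $(0,1)$. Given $W$, each of $m$ observations independently chooses the first copy with probability $W$, and otherwise the second. It takes the next unused term of the chosen copy.

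The result is a model of length $m$ on $2M$ points. The choice of copy follows the Bayes–Laplace urn, as at a vertex of a Pólya tree (Mauldin *et al.*, 1992).

*Lemma 2.* There is an absolute constant $C_1$ such that, for all integers $b,s\geqslant1$, there is a model of length $2^b$ on $M\geqslant64$ points with

$$\log^*M\leqslant C_1bs,\qquad \epsilon_k\leqslant4/s\quad(k<2^b).$$

*Proof.* Write $e_k=(k+1)\epsilon_k$, so that $e_0=0$. We first bound the corresponding quantity $e'_k$ after a split.

The number $j$ of the first $k$ observations that use the first copy is uniform on $\{0,\ldots,k\}$. Given the data, the next observation uses that copy with probability $(j+1)/(k+2)$. The two copies have $k+2$ intervals between them. Given $j$, the predictive law on these intervals is at expected distance at most $(e_j+e_{k-j})/(k+2)$ from uniform.

Merging the two middle intervals turns the uniform law into one within $1/(k+2)$ of the uniform law on $k+1$ intervals. Therefore

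$$e'_k\leqslant1+(Se)_k,\qquad (Sf)_k=\frac2{k+1}\sum_{j=0}^kf_j.\tag{3}$$

The operator $S$ fixes the sequence $k$ and multiplies the sequence $k(k-1)$ by $\frac23$. Put $\phi_k=2k/s-1$ for $k>s$, and $\phi_k=0$ otherwise. For $k>s$,

$$(S\phi)_k=\frac{2k}s-\frac{2(s+1)}{k+1}-\frac{2(k-s)}{k+1}=\phi_k-1.$$

Begin with a random ordering of $2^b$ fixed elements in a space of $9s2^b$ points, and mask it. Then repeatedly split and mask. We claim that after $d$ repetitions

$$e_k\leqslant\frac ks+\phi_k+\left(\frac23\right)^d\frac{k(k-1)}s .$$

For $1\leqslant k\leqslant s$, masking gives $e_k\leqslant(k+1)/(2s)\leqslant k/s$. For $k>s$ and $d=0$, use $e_k\leqslant k\leqslant k(k-1)/s$. For $k>s$ and $d>0$, use (3) and induction.

At $d=2b$ we have $(2/3)^dk\leqslant1$, so $e_k\leqslant4k/s$. The final space satisfies

$$\log^*M\leqslant\log^*(9s2^b)+2(2b+1)(s+1),$$

and has at least $18^{18}$ points. ∎

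Lemma 2 alone requires a tower whose height grows with $\log n$. Nesting avoids this, because it only multiplies the sizes of the spaces. It produces a substantial error when the sample size is close to the number of cells in some generation. We therefore randomize those numbers.

*Definition 3.* Fix a model from Lemma 2 and an integer $G$. Draw $\theta$ uniformly from $\{1,\ldots,b\}$. Form a tree of depth $G$ whose root has $2^\theta$ children and whose other internal vertices have $2^b$ children each. Each internal vertex labels its children with the initial terms of an independent copy of the model. The value of a leaf is the base $M$ number formed by the labels on its path, the first label being the most significant. A *finite splitting process* is a simple random sample, without replacement, from this population of leaf values.

*Theorem 1.* There is an absolute constant $C$ such that, for all $N>n\geqslant2$,

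$$\mathcal E(n,N)\leqslant C\min\{(\log n)/h,\ h^{-1/2}\}.$$

*Proof.* Errors are at most 1, so we may assume that $h$ exceeds any fixed constant. If $C_1bs\leqslant h-1$, the model of Lemma 2 has $M\leqslant u\leqslant N$.

When $\log n\leqslant\sqrt h$, take $b=\lceil\log(n+1)\rceil$ and $s=\lfloor(h-1)/(C_1b)\rfloor$. Lemma 2 then gives the result.

Otherwise take $b=s=\lfloor\{(h-1)/C_1\}^{1/2}\rfloor$, and use a finite splitting process with

$$G=\lceil2\log(n+1)\rceil+2\leqslant7\log n .$$

Since $7\log M\leqslant M\leqslant u$, its values are less than $M^G\leqslant N$. There are at least $b(n+1)^2$ leaves. Sampling $n+1$ of them with replacement therefore changes the law by at most $1/(2b)$, and each error by at most $1/b$. We analyse sampling with replacement.

Fix $k\leqslant n$ and $\theta$. Let $a$ and $a'$ be the sizes of the two consecutive generations for which $a\leqslant k<a'$. Condition on the data and on all labels down to the generation of size $a$. For a vertex $v$ of that generation, let $k_v$ be the number of observations descending from it, and $r_v$ the number of its children that they occupy.

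The next observation determines a pair $(v,j)$. Here $v$ is its ancestor, which is uniform, and $j\in\{0,\ldots,k_v\}$ counts the earlier observations under $v$ that are smaller. The rank $R_k$ is a known function of this pair, and this function maps the $k+a$ pairs onto $\{0,\ldots,k\}$. We pass to the uniform law in four steps, bounding the expected distance at each.

(i) Make $j$ uniform on the $r_v+1$ values that correspond to the gaps around the occupied children. The next observation uses an occupied child with probability at most $k/a'$. Otherwise, given the pattern in which observations share vertices, the occupied labels under $v$ and the new label are distributed as the first $r_v+1$ terms of the model of Lemma 2. They are independent of the other labels on which we have conditioned. The cost is at most $k/a'+4/s$.

(ii) Make $j$ uniform on $\{0,\ldots,k_v\}$. Counting pairs of observations that share a child gives $E(k_v-r_v\mid k_v)\leqslant k_v^2a/(2a')$. The cost is

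$$\frac1a\sum_vE\,\frac{k_v-r_v}{k_v+1}\leqslant\frac k{2a'} .$$

(iii) Make the pair uniform on its $k+a$ values. Each $k_v$ is binomial with mean $k/a$, so the cost is

$$\frac1{2(k+a)}\sum_vE|k_v-k/a|\leqslant\frac12\sqrt{a/k}.$$

(iv) Make $R_k$ uniform. Every value already has probability at least $1/(k+a)$, so the cost is at most $(a-1)/(k+a)\leqslant\sqrt{a/k}$.

Steps (iii) and (iv) cost nothing when $a=1$. Now average over $\theta$. A given power of 2, other than 1, is a generation size for at most one value of $\theta$. Hence

$$E\,\frac k{a'}\leqslant\frac1b\sum_{2^j>k}\frac k{2^j}\leqslant\frac2b,\qquad E\left(1_{\{a>1\}}\sqrt{\frac ak}\right)\leqslant\frac1b\sum_{2^j\leqslant k}\sqrt{\frac{2^j}k}\leqslant\frac4b .$$

Returning to sampling without replacement, we obtain $\epsilon_k\leqslant4/s+10/b$ for every $k\leqslant n$. This is of order $h^{-1/2}$. ∎

## 3. LIMITS OF APPROXIMATION

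We first check that the lower bound in (1) cannot in general be obtained from one sample size.

*Proposition 1.* There is an absolute constant $C$ such that, for $N>n\geqslant2$ and each $k\leqslant n$, some model of length $k+1$ on $N$ points has $\epsilon_k\leqslant C/h$.

*Proof.* We may assume that $h$ is large. Apply Lemma 1 with $s=2H$ and $M=18H$, where $H$ is of order $h$ and $M'=M^{[s]}\leqslant u$. Form independent groups indexed by $j=0,\ldots,k$. Group $j$ consists of the points $jM'+\Psi_j(t)$ with $0\leqslant t<K_j$, where $K_j$ is uniform on $\{H+1,\ldots,2H\}$. All points are less than $(n+1)u\leqslant N$. The model is a random ordering of the lowest $k+1$ points.

Delete the point of rank $i$. Given the sizes, the effect is within $1/(4H)$ of reducing the size of its group by 1. A size vector in which the group containing rank $i$ has fewer than $2H$ points arises, by this reduction, from an equally probable vector. Thus the law of the sizes changes by at most the probability that this group has size $2H$.

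That probability is at most $2/H$, since at most two groups start among any $2H$ consecutive ranks, and the size of a group is independent of its starting rank. Now apply (2), with $\rho$ the law of the lowest $k$ points. ∎

Our lower bound follows one observation as the sample grows. It rests on the fact that, in a good model, two adjacent values can rarely be separated by a threshold chosen from the other values. For two observations this is the familiar argument of Cover (1987).

In the notation of (2), put $d_i=\|\mu_i-\mu_{i+1}\|$ for $0\leqslant i<k$, and $d_i=0$ for other $i$. Then

$$\sum_id_i\leqslant2(k+1)\epsilon_k.\tag{4}$$

*Lemma 3.* Let a list of at most $q$ half-integers be a function of the $Y_j$ with $j\neq i,i+1$. The expected number of its entries between $Y_i$ and $Y_{i+1}$, counted with multiplicity, is at most $qd_i$.

*Proof.* The vectors obtained by deleting $Y_{i+1}$ and by deleting $Y_i$ differ in one coordinate, which holds $Y_i$ and $Y_{i+1}$ respectively. An entry $\tau$ is a function of the common coordinates. Hence $\Pr\{Y_i<\tau\}-\Pr\{Y_{i+1}<\tau\}\leqslant d_i$. Pad the list to length $q$ and sum. ∎

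We next describe how to reduce the number of values of a monotone function while keeping two observations apart. The use of the highest differing binary digit comes from the stepping-up method of Ramsey theory (Erdős *et al.*, 1965). Logarithmic reductions also underlie the bounds of Jakobsen (2015) and Gravin *et al.* (2023). We need a version whose outcome is almost determined when two adjacent observations are withheld.

Let $\beta(L)=\lfloor\log L\rfloor+1$, and let $\beta^{(s)}$ be its $s$th iterate. For non-negative integers $x\neq z$, let $\delta(x,z)$ be the position of the highest binary digit in which they differ, counting from 1. Put $\delta(x,x)=0$.

Let $y_l<y_{l+1}<\cdots<y_r$ be integers, with $r-l\geqslant2$. Let $g:\mathbb Z\to\{0,\ldots,L\}$ be non-decreasing, with $\alpha=g(y_l)<g(y_r)=\gamma$. There are two kinds of step, and both replace $L$ by $\beta(L)$.

(a) A *left step* replaces $g$ by $\delta(\alpha,\max\{g,\alpha\})$ and $l$ by $l+1$. It is allowed if $\delta(\alpha,g(y_{l+1}))<\delta(\alpha,\gamma)$.

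(b) A *right step* replaces $g$ by $\beta(L)-\delta(\min\{g,\gamma\},\gamma)$ and $r$ by $r-1$. It is allowed if $\delta(g(y_{r-1}),\gamma)<\delta(\alpha,\gamma)$.

After an allowed step the new function is a non-decreasing function of the old one, and it takes different values at the new end points.

At least one step is allowed. Indeed, all integers in $[\alpha,\gamma]$ agree above position $\delta(\alpha,\gamma)$, and their digit at that position is non-decreasing. If the left step is not allowed, this digit is 1 for $g(y_{l+1})$. It is then 1 for $g(y_{r-1})$, so the right step is allowed.

*Definition 4.* A *compression* of length $s\leqslant r-l-1$ consists of $s$ steps. At the first step we test the left side. At each later step we test the side used in the preceding step. We use the tested side if its step is allowed, and the other side otherwise.

A compression inspects only the $s+1$ lowest and the $s+1$ highest points. Denote its final function and end indices by $g'$, $l'$ and $r'$.

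*Lemma 4.* Fix $g$, $L$, $s$, an index $i$, and all $y_j$ with $j\neq i,i+1$. As $y_i$ and $y_{i+1}$ vary, at most four functions $g'$ occur in compressions that end with $l'\leqslant i<r'$.

*Proof.* The new function at each step depends only on the old function, its bound $L$, the side used and the discarded end point. Neither withheld point is discarded. It therefore suffices to count the possible sequences of sides.

Once the current left index equals $i$, all remaining steps must be right steps. Once the right index equals $i+1$, they must be left steps. Before either event, both end points are known. The result of a test is then known, except for a left test at $l=i-1$ or a right test at $r=i+2$.

Apart from the first test, a side is tested only just after its index has changed. Each of the two exceptional tests thus occurs at most once, which leaves at most four sequences. ∎

*Theorem 2.* There is an absolute constant $c>0$ such that, for $N>n\geqslant\max(2,h^2)$,

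$$\mathcal E(n,N)\geqslant c\min\{(\log n)/h,\ h^{-1/2}\}.$$

*Proof.* Take a model with $\epsilon_k\leqslant\epsilon$ for all $k\leqslant n$, and put $\Lambda=2^{\lceil160u\rceil}$. Let $u_j$ be the $j$-fold logarithm of $u$, so that $u_j>1$ for $j<h$ and $u_{h-1}\leqslant2$. Induction gives $\beta^{(j+1)}(\Lambda)\leqslant162u_j$ for $j<h$. Since $\beta(L)\leqslant L$, it follows that

$$\beta^{(j)}(\Lambda)\leqslant324\qquad(j\geqslant h).\tag{5}$$

We locate the jumps of a function on $\mathbb Z$ at half-integers.

Suppose first that $\log n<160$, so that $N\leqslant\Lambda$. Order the first $h+2\leqslant n+1$ observations. Apply a compression of length $h$ to the identity function, truncated to $[0,\Lambda]$. It ends with two adjacent observations separated by one of at most 324 jumps. By Lemmas 3 and 4 and inequality (4),

$$1\leqslant4\cdot324\sum_id_i\leqslant2592(h+2)\epsilon .$$

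This proves the theorem in that case.

Now let $\log n\geqslant160$, and put

$$K=\left\lfloor\min\left\{\sqrt h,\frac{\log n}{160}\right\}\right\rfloor,\qquad s=\lceil h/K\rceil+1,\qquad n_t=32^ts .$$

Let $T$ be the largest $t$ with $n_t\leqslant n+1$. We have $2\leqslant s\leqslant2\sqrt n$, and

$$T\geqslant\frac{\log n}{20},\qquad K+1\leqslant\frac T4,\qquad\frac{\log N}{\log\Lambda}\leqslant\frac T8,\qquad s+K\leqslant\frac{4h}K.\tag{6}$$

*Windows.* In round $t=1,\ldots,T$, list the first $n_t$ observations in increasing order as $y_j$, with indices chosen so that $y_0=X_1$. Call an observation *old* if it is one of $X_2,\ldots,X_{n_{t-1}}$. The round is *active* if the window $y_{-2s},\ldots,y_{2s}$ exists and contains fewer than $s$ old observations on each side of $y_0$.

The rank of $X_1$ is uniform, so the window fails to exist with probability at most $4s/n_t\leqslant\frac18$. Given that rank, the expected number of old observations in either half of the window is at most $2s/32$. By Markov's inequality, a round is active with probability at least $\frac34$.

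In an active round we shall use only the $y_j$ with $s\leqslant|j|\leqslant2s$. The definition of activity ensures that these points lie outside every later active window.

*The stack.* We maintain a stack $g_0,g_1,\ldots$ of at most $K+1$ non-decreasing functions, initially empty. Each is a function of its predecessor, and $g_j$ takes values in $\{0,\ldots,\beta^{(js)}(\Lambda)\}$.

An inactive round changes nothing. In an active round we first remove every function that is constant on the window. The removed functions form a top segment of the stack. One of three things then happens.

(a) If the stack is empty, there is a *restart*. We insert
$$g_0(y)=\left\lfloor\Lambda\,\frac{y-y_{-2s}}{y_{2s}-y_{-2s}}\right\rfloor,$$
truncated to $[0,\Lambda]$.

(b) If the stack has $K+1$ functions, there is an *overflow*, and we insert nothing.

(c) Otherwise there is an *extension*. We apply a compression of length $s$ on the window to the top function, and add the result to the stack.

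We shall bound the number of rounds of each type.

In estimates for round $t$ we condition on the relative order of the first $n_t$ observations. This order is independent of their ordered values, so Lemma 3 still applies. It determines which rounds up to $t$ are active, and the ranks of all points used in them. If $w$ is the rank of $X_1$, counted from 0, and the $d_i$ refer to the sample of size $n_t$, then (4) gives

$$E\,d_{w+j}\leqslant2\epsilon\quad\text{for each fixed }j.\tag{7}$$

*Restarts.* Successive active windows are nested. If $g_0$ is constant on a later window, that window is shorter, by a factor of more than $\Lambda$, than the window that defined $g_0$. All windows have lengths between 1 and $N$. Hence there are at most $1+\log N/\log\Lambda$ restarts.

*Overflows.* At the start of an active round, the stack depends only on points outside the window. Since $Ks\geqslant h$, the function $g_K$, if present, has at most 324 jumps by (5). An overflow requires one of them to lie in one of the $4s$ gaps of the window. By Lemma 3 and (7), its probability is at most $2592s\epsilon$.

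*Extensions that are not sharp.* Call a function *sharp* in round $t$ if $g(y_{-1})<g(y_1)$. Suppose that an extension produces a function $g'$ that is not sharp. We know that $g'(y_{l'})<g'(y_{r'})$, with $l'\leqslant-s$ and $r'\geqslant s$. Thus an end of the level set of $g'$ containing $y_0$ lies in a gap $(y_i,y_{i+1})$ with $l'\leqslant i<r'$ and $i\neq-1,0$. It is the upper end if $i>0$, and the lower end otherwise.

Withhold $y_i$ and $y_{i+1}$. The value $y_0$ and the stack at the start of the round are still known. Unless the gap is one of the two outermost gaps, we also know which functions were removed. Lemma 4 then supplies a list of at most four candidates for the end of the level set.

For an outermost gap, there are at most $K$ possibilities for the function being compressed, and so at most $4K$ candidates. By Lemma 3 and (7), the probability of an extension that is not sharp is at most $(32s+16K)\epsilon$.

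*Sharp extensions.* Say that a function $g_j$, with $j\geqslant1$, suffers a *loss* in round $t$ if it is in the stack at the start of that round, was sharp in round $t-1$, and is not sharp in round $t$. This definition also applies to inactive rounds, since $X_1$ has neighbours on both sides once any round has been active.

A function is not sharp in the round in which it is removed. Hence each function produced by a sharp extension either suffers a loss or remains at the end. At most $K$ remain.

At a loss we have $g(y_{-1})=g(y_0)=g(y_1)$, but $g$ has a different value at the nearest old observation on at least one side. Suppose that this is the upper side. Then the upper end of the level set containing $y_0$ lies in a gap $(y_j,y_{j+1})$, where $j\geqslant1$ and none of $y_1,\ldots,y_j$ is old.

Neither end of such a gap has been used in constructing the stack. Indeed, $y_j$ is new, and $y_{j+1}$ is either new or the nearest old observation. Every point used earlier is at least $s\geqslant2$ places from $X_1$ in the previous sample. Lemma 3 therefore applies to the list of upper ends for the at most $K$ functions concerned.

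Given $w$, the probability that none of $y_1,\ldots,y_j$ is old is at most

$$\left(1-\frac{n_{t-1}-1}{n_t-1}\right)^j\leqslant\left(\frac{63}{64}\right)^j .$$

Summing over $j$ and over the two sides, and using (7), we find that the expected number of losses in a round is at most $256K\epsilon$.

*Conclusion.* Every active round is a restart, an overflow or an extension. Taking expectations gives

$$\frac34T\leqslant1+\frac{\log N}{\log\Lambda}+K+3000(s+K)\epsilon T .$$

By (6), $3000(s+K)\epsilon\geqslant\frac38$, and so $\epsilon\geqslant K/(32000h)$. The definition of $K$ completes the proof. ∎

Theorems 1 and 2 together give (1).

## 4. AN EXACT VERSION OF A_n AND CONCLUSIONS

Countably additive predictive distributions that give equal probability to the intervals are easy to specify. The difficulty is exchangeability. For example, Bissiri *et al.* (2026) sample uniformly within the chosen interval of $[0,1]$ and prove asymptotic exchangeability. We now show that exchangeability can be exact if countable additivity is given up for the first observation alone.

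Following Hill (1993), call a finitely additive distribution *diffuse at* $\infty$ if it gives probability $\frac12$ to every half-line.

*Theorem 3.* There are a distribution $\pi$, diffuse at $\infty$, and finitely supported distributions $q_k(\cdot\mid x_1,\ldots,x_k)$, defined for all $k\geqslant1$ and all distinct real $x_1,\ldots,x_k$, with the following properties.

(a) Each $q_k$ gives probability exactly $1/(k+1)$ to each of the open intervals determined by the data.

(b) Let $X_1$ have law $\pi$, let later observations have predictive laws $q_k$, and define joint probabilities by iterated integration. Then ties have probability 0, and for every $m$ the law of $(X_1,\ldots,X_m)$ is invariant under permutations on all subsets of $\mathbb R^m$.

*Proof.* For each $j\geqslant1$, masking with $s=j$ gives a model of length $j+1$ with $\epsilon_k\leqslant1/(2j)$ for $k\leqslant j$. Translate these models onto pairwise disjoint finite sets of positive integers, and multiply each whole sequence by an independent fair sign. Call the resulting laws $P_j$. The error bounds still hold, by symmetry and convexity.

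A tuple $x=(x_1,\ldots,x_k)$ has positive probability under at most one $P_j$ with $j\geqslant k$. Give each interval determined by $x$ mass $1/(k+1)$. If there is such a $j$, and the interval has positive predictive probability under $P_j$, distribute its mass in proportion to that predictive law. In all other cases put the mass at the midpoint, or at distance 1 from the finite end of an unbounded interval. This defines $q_k$, proves (a), and excludes ties.

Let $\pi_j$ be the law of $X_1$ under $P_j$. Let $Q(B\mid x_1)$ be the probability of $B\subseteq\mathbb R^m$ obtained from $x_1$ and the $q_k$. Under $P_j$, the expected distance between $q_k$ and the true predictive law is $\epsilon_k$. Coupling the observations successively gives, for $j\geqslant m$,

$$\left|\int Q(B\mid x_1)\,\pi_j(\mathrm dx_1)-P_j(B)\right|\leqslant\frac m{2j}.$$

Let $\pi$ be the setwise limit of the $\pi_j$ along a free ultrafilter. The $\pi_j$ are symmetric and their supports leave every bounded set, so $\pi$ is diffuse at $\infty$. Integrals of bounded functions pass to this limit, by uniform approximation with simple functions. Hence

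$$\int Q(B\mid x_1)\,\pi(\mathrm dx_1)=\lim_jP_j(B)$$

along the ultrafilter. The right-hand side is invariant under permutations of the coordinates. ∎

The existence of exchangeable finitely additive models for A_n is due to Lane and Sudderth (1978). The further feature of Theorem 3 is that, given $X_1$, every later step is an ordinary finite lottery. No mass adheres to an earlier observation, and in this sense the model is basically different from the nested splitting process. The theorem uses a particular $\pi$, whereas Hill's weaker form of exchangeability holds for every diffuse $\pi$.

Thus the exact rule is a limit of fully exchangeable models on finite spaces, and (1) gives the speed of approach. When $n\geqslant\max(h^2,2^{\sqrt h})$, the best simultaneous error is of order $h^{-1/2}$, although each sample size separately admits an error of order $1/h$. We have not optimized the constants. We have also not determined the order uniformly for $n<h^2$, or treated the rule $H_n$, which allows ties.
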